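# On the Core Points of Integer Matrix Groups and Intransitive Permutation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A core point of a finite group $G\le \mathrm{GL}_d(\mathbb Z)$ is an integer vector whose orbit polytope contains no lattice points except its vertices. Core points replace invariant solutions when a symmetric convex problem is solved over the integers. We prove the conjecture of Ladisch and Schürmann that their finiteness theorem extends from permutation groups to matrix groups: if $G$ is rationally irreducible modulo its fixed space, then it has finitely many core points up to normalizer equivalence. We then determine which intransitive permutation groups have finitely many core points up to translation. When no orbit has size two, this happens exactly when every set stabilizer is 2-homogeneous on each orbit that the set avoids. Orbits of size two admit one further obstruction, which we characterize and exhibit in degree eleven.

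## 1 Introduction

A convex problem with a finite symmetry group can be solved inside the fixed space, because the group average of an optimum is again an optimum. Chen and Zhu (2023) use this principle to show that, for a unitary group action, the max-margin classifier of a group-augmented data set is the invariant classifier learned by a linear steerable network. For a non-unitary action the two can differ. They restore the equivalence by changing coordinates with the square root of a group-averaged Gram matrix.

When the weights must be integers, the group average is usually infeasible. The optimal solutions are then *core points*, that is, integer vectors $z$ such that $\mathrm{conv}(Gz)$ contains no lattice points outside $Gz$ (Bödi et al., 2013; Herr et al., 2013). If a group has only finitely many core points up to a natural equivalence, one finite list parametrizes the candidate solutions of every convex integer program with that symmetry. The basic question is which groups have this property.

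The published work on this question concentrates on transitive permutation groups, and it poses two problems beyond that class. Ladisch and Schürmann (2018, Section 5) prove finiteness up to the normalizer for rationally irreducible transitive groups, and conjecture a version for all finite subgroups of $\mathrm{GL}_d(\mathbb Z)$. Herr et al. (2015, Section 1) ask which permutation groups have finitely many core points up to translation, and name the study of intransitive groups as a major open task.

We settle the conjecture and the finiteness question for intransitive groups. The first is a passage from unitary to non-unitary actions, and we use the same remedy as Chen and Zhu, with the averaged Gram matrix built from the orbit of the core point itself. In the new coordinates the orbit polytope is round and the group is orthogonal. For the second problem we combine this with an averaging procedure that keeps chosen coordinates integral. Our results are as follows.

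- For every finite $G\le\mathrm{GL}_d(\mathbb Z)$, the core points whose centered orbit spans a rationally irreducible space form finitely many classes under the centralizer. This contains the conjecture of Ladisch and Schürmann (Theorem 4.1).
- A permutation group with no orbit of size two has finitely many core points up to translation if and only if, for each orbit $\Delta$ and each set $S$ disjoint from $\Delta$, the stabilizer of $S$ is 2-homogeneous on $\Delta$ (Theorem 5.2).
- With orbits of size two this criterion fails. One additional finite test makes it necessary and sufficient for all permutation groups (Theorem 6.2).

The closest earlier work is in the two papers that pose these problems. Section 2 explains what we take from them.

## 2 Related work

**Averaging and the unitarian trick.** Making a representation orthogonal by averaging an inner product goes back to Hurwitz and Weyl. Our starting point is its use by Chen and Zhu (2023, Section 5). The ellipsoid it produces for a single orbit was studied by Barvinok and Blekherman (2005) and applied to core points by Herr et al. (2015). Proposition 3.3 below is a form of their estimate and is not new.

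**Core points.** Bödi et al. (2013) describe the core points of the symmetric and alternating groups. Herr et al. (2013) introduce the general notion and use it for direct products of symmetric groups. Rehn (2013) proves finiteness up to translation for matrix groups that are irreducible over $\mathbb R$ modulo the fixed space. Shahverdi et al. (2020) use outer approximations of core points in integer programming.

**Comparison to Ladisch and Schürmann (2018).** Their proof balances the real irreducible components of a core point by units of the centralizer. It relies on a lemma of Dixon (2005), which says that the character of a rationally irreducible transitive group is multiplicity-free. They identify this lemma as an obstacle, and it is false for matrix groups (Example 4.3). We bound the volume of the orbit polytope instead, using neither characters nor units. The step from bounded volume to finiteness adapts the largest-simplex argument of Lagarias and Ziegler (1991).

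**Comparison to Herr et al. (2015).** They prove that 2-homogeneous groups have finitely many core points up to translation. The converse for transitive groups is their Conjecture 21, which they prove for imprimitive groups and for groups with an irrational invariant subspace. Our necessity proof needs the remaining transitive case, so Lemma C.2 supplies it. The substance of Theorem 5.2 is sufficiency for several orbits. There the difficulty is that the restriction of a core point to some of the orbits need not be a core point. Our averaging step builds on their parity observation (Lemma 18).

## 3 Background and problem setup

### 3.1 Core points and their equivalences

Let $G\le\mathrm{GL}_d(\mathbb Z)$ be finite, and let $|\cdot|$ be the Euclidean norm. For $x\in\mathbb R^d$ put
$$\bar x=\frac1{|G|}\sum_{g\in G}gx,\qquad x^\circ=x-\bar x,\qquad P(x)=\mathrm{conv}(Gx),\qquad |x|_G^2=\frac1{|G|}\sum_{g\in G}|gx|^2 .$$
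The norm $|\cdot|_G$ comes from a $G$-invariant inner product. Hence the points of $Gx$ are exactly the vertices of $P(x)$, and all other points of $P(x)$ have smaller norm.

**Definition 3.1.** A vector $z\in\mathbb Z^d$ is a *core point* if $P(z)\cap\mathbb Z^d=Gz$. Let $z,z'\in\mathbb Z^d$ satisfy $z'=cz+t$, where $c\in\mathrm{GL}_d(\mathbb Z)$ and $t\in\mathbb Z^d$ is fixed by $G$. We call $z$ and $z'$ *translation equivalent* if $c=I$, *centralizer equivalent* if $c$ commutes with $G$, and *normalizer equivalent* if $cGc^{-1}=G$.

Two integer vectors are translation equivalent exactly when $z^\circ=z'^\circ$. Since $|G|z^\circ$ is integral, the core points form finitely many translation classes if and only if $z^\circ$ is bounded on them.

### 3.2 Max-margin classification with integer weights

Let $G$ act on weights as above and on inputs by transposes. For data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, the augmented max-margin problem with integer weights is
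$$\min_{\beta\in\mathbb Z^d}|\beta|_G^2\quad\text{s.t.}\quad y_i\langle g^\top x_i,\beta\rangle\ge1\quad\text{for all } i\text{ and all } g\in G. \tag{1}$$

**Proposition 3.2.** *Every minimizer of (1) is a core point. Every nonzero core point is translation equivalent to a minimizer of (1) for some finite data set.*

Our finiteness theorems therefore describe the classifiers that data augmentation can produce under integrality. All proofs are in the appendices.

### 3.3 Whitening an orbit

Let $U_x$ be the real span of $Gx^\circ$. It is also the span of the vectors $gx-x$. A group is *2-homogeneous* on a set $\Delta$ if it is transitive on the points and on the two-element subsets of $\Delta$. For $|\Delta|\le2$ this means transitive.

**Proposition 3.3.**

*(a) Let $r=\dim U_x\ge1$. There is a $G$-invariant Euclidean norm $\|\cdot\|_x$ on $U_x$ in which all vertices of $P(x)-\bar x$ have norm $\sqrt r$, and $P(x)-\bar x$ contains the ball of radius $1/\sqrt r$ about the origin.*

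*(b) Let $H$ be 2-homogeneous on $\Delta$, with $|\Delta|\ge2$, and let $V\subset\mathbb R^\Delta$ be the space of vectors with sum zero. Then $V$ is irreducible under $H$. For $v\in V$, the polytope $\mathrm{conv}(Hv)$ contains every $u\in V$ with $|u|\le|v|/(|\Delta|-1)$.*

## 4 Core points of integer matrix groups

Call a rational $G$-invariant subspace *$\mathbb Q$-irreducible* if its only rational $G$-invariant subspaces are $0$ and itself. For $z\in\mathbb Z^d$, the group $\Lambda_z=U_z\cap\mathbb Z^d$ is a full lattice in $U_z$. Let $\mathrm{vol}(z)$ be the volume of $P(z)-\bar z$ in $U_z$, normalized so that $\Lambda_z$ has covolume one. Put $\mathrm{vol}(z)=1$ if $U_z=0$. This number is constant on normalizer classes.

**Theorem 4.1.** *Let $G\le\mathrm{GL}_d(\mathbb Z)$ be finite.*

*(a) For each $B$, the vectors $z\in\mathbb Z^d$ with $\mathrm{vol}(z)\le B$ form finitely many centralizer classes.*

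*(b) If $z$ is a core point and $U_z$ is $\mathbb Q$-irreducible of dimension $r\ge1$, then $\mathrm{vol}(z)\le r^{3r/2}$. Hence these core points form finitely many centralizer classes.*

*(c) If $\{x:\bar x=0\}$ is $\mathbb Q$-irreducible, then $G$ has finitely many core points up to centralizer equivalence, and therefore up to normalizer equivalence.*

Ladisch and Schürmann do not fix the exact form of their conjecture. Part (c) is their Theorem 5.1 with the permutation hypothesis removed and with no restriction on the fixed space.

**Remark 4.2.** By (a), an arbitrary $G$ has finitely many core points up to normalizer equivalence if and only if their volumes are bounded. Part (b) also applies to reducible groups. If $G$ has prime order $p$, the rational points of $U_z$ form a space of dimension at most one over $\mathbb Q(\zeta_p)$. So every integer matrix group of prime order has finitely many classes.

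**Example 4.3.** Let $G=\langle a,b\mid a^8=1,\ b^2=a^4,\ bab^{-1}=a^{-1}\rangle$. It acts by signed permutations on $\mathbb ZG/(1+a^4)\cong\mathbb Z^8$. The corresponding rational algebra is a quaternion division algebra over $\mathbb Q(\sqrt2)$. So the action is $\mathbb Q$-irreducible, and each complex constituent occurs twice.

Let $G$ act on the first component of the rank-nine lattice
$$\{(x,k):k\in\mathbb Z,\ x\in\mathbb Z^8+\tfrac k2\mathbf 1\}.$$
The vector $(\frac12\mathbf 1,1)$ is a core point, because its orbit consists of vertices of a unit cube. Multiplication of $x$ by $1+a+a^{-1}$ preserves the lattice and commutes with $G$. Its inverse is multiplication by $-1+a+a^{-1}$, and its eigenvalues on $\mathbb R^8$ are $1\pm\sqrt2$. Its powers thus produce infinitely many translation classes. By Theorem 4.1 there are only finitely many centralizer classes.

## 5 Core points of intransitive permutation groups

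Now let $G$ permute the coordinates of $\mathbb R^\Omega$, where $|\Omega|=d$. Write $G_S$ for the setwise stabilizer of $S\subseteq\Omega$. For a union $J$ of orbits, let $\delta_J(x)$ be the Euclidean norm of the restriction of $x^\circ$ to $J$.

**Definition 5.1.** The group $G$ satisfies *condition (H)* if $G_S$ is 2-homogeneous on $\Delta$ for every orbit $\Delta$ and every $S\subseteq\Omega\setminus\Delta$.

Define $M_0=1$ and $M_{j+1}=d^2\,2^{d(M_j^2+1)}$.

**Theorem 5.2.**

*(a) If $G$ has finitely many core points up to translation, then (H) holds.*

*(b) If (H) holds, then $\delta_\Delta(z)\le M_d$ for every core point $z$ and every orbit with $|\Delta|\ne2$.*

*In particular, a permutation group with no orbit of size two has finitely many core points up to translation if and only if it satisfies (H).*

The bound becomes quadratic once some element moves only points of $\Delta$. Let $N_\Delta$ be the subgroup fixing $\Omega\setminus\Delta$ pointwise.

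**Proposition 5.3.** *If (H) holds and $N_\Delta\ne1$, then $\delta_\Delta(z)\le|\Delta|^2/2$ for every core point $z$. Here $|\Delta|=2$ is allowed.*

**Corollary 5.4.** *Suppose that $G$ has odd order, or that every orbit has more than $32$ points and $G$ induces neither the alternating nor the symmetric group on any orbit. Then $G$ has finitely many core points up to translation if and only if each $N_\Delta$ is 2-homogeneous on $\Delta$.*

**Example 5.5.** In general (H) does not force such a direct product inside $G$. Let $\mathrm{P\Gamma L}_2(8)$ act on the nine points of the projective line and on the three cosets of $\mathrm{PSL}_2(8)$. The group $\mathrm{PSL}_2(8)$ is transitive on the subsets of the line of each size (Beaumont and Peterson, 1955). So the stabilizer of any subset of the line permutes the three cosets cyclically, and (H) holds. There are finitely many translation classes, although $N_\Delta=1$ for the orbit of size three.

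## 6 Orbits of size two

Let $\Omega^*$ be the union of the orbits of size at least three. For an orbit $\Delta$ of size two, let $K_\Delta$ be the subgroup that fixes every other orbit of size two pointwise. For $w\in\mathbb Z^{\Omega^*}$ and a lattice point $u\in\mathrm{conv}(K_\Delta w)$, define
$$I_w(u)=\Big\{\sum_{g\text{ swaps }\Delta}\lambda_g\ :\ \lambda\text{ is a probability vector on }K_\Delta,\ \ \sum_g\lambda_g\,gw=u\Big\}.$$
This is an interval with rational endpoints, computable by linear programming.

**Definition 6.1.** The vector $w$ is *$\Delta$-rigid* if each $I_w(u)$ is a single number, and this number lies strictly between $0$ and $1$ whenever $u\notin K_\Delta w$.

**Theorem 6.2.** *A permutation group has finitely many core points up to translation if and only if it satisfies (H) and has no $\Delta$-rigid vector for any orbit $\Delta$ of size two. Under (H), every rigid vector satisfies $\delta_\Gamma(w)\le M_d$ on each orbit $\Gamma\subseteq\Omega^*$. Hence finiteness is decidable.*

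The second condition does not follow from the first.

**Proposition 6.3.** *Let $G=\mathrm{A\Gamma L}_1(9)$ act on $\mathbb F_9$ and on the two cosets of $\mathrm{AGL}_1(9)$. This group of degree $11$ satisfies (H) and has infinitely many core points up to translation.*

## 7 Conclusion and future work

Whitening a single orbit bounds the volume of rationally irreducible lattice-free orbit polytopes, which proves the conjecture of Ladisch and Schürmann. Combined with integral averaging, it also decides finiteness up to translation for every permutation group.

Three questions remain. The bound $M_d$ is of tower type, and we expect a polynomial bound even when $N_\Delta=1$. The test for rigid vectors is a finite computation, and a list of the groups that have them would be preferable. Finally, for reducible matrix groups we reduce finiteness up to the normalizer to bounded volume, but we have no group-theoretic criterion.

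## Appendix A. Proofs in Section 3

**Proof of Proposition 3.2.** The constraints of (1) define a $G$-invariant convex set. If $\beta$ is a minimizer, then a lattice point of $P(\beta)\setminus G\beta$ would be feasible and shorter. So $\beta$ is a core point.

Conversely, let $z\ne0$ be a core point. Then $\bar z\ne0$, since otherwise $0\in P(z)\cap\mathbb Z^d=Gz$. For a positive integer $m\equiv1\pmod{|G|}$ put
$$z'=z+(m-1)\bar z,\qquad f(\beta)=\frac{\langle\bar z,\beta\rangle_G}{m|\bar z|_G^2}.$$
Then $z'$ is translation equivalent to $z$, and $f=1$ on $P(z')$. Describe $P(z')$ by finitely many inequalities $a_i(\beta)\ge c_i$. Take as data, all with label $+1$, the vectors representing the linear forms $f$ and $a_i+(1-c_i)f$.

The resulting feasible region lies in $\{f\ge1\}$ and meets $\{f=1\}$ exactly in $P(z')$. The inner product is rational, so $\langle\bar z,\mathbb Z^d\rangle_G=\eta\mathbb Z$ for some $\eta>0$. A lattice point with $f(\beta)>1$ therefore has $\langle\bar z,\beta\rangle_G\ge m|\bar z|_G^2+\eta$. By Cauchy–Schwarz, for large $m$,
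$$|\beta|_G^2\ge m^2|\bar z|_G^2+2m\eta>m^2|\bar z|_G^2+|z^\circ|_G^2=|z'|_G^2 .$$
Thus the minimizers are the points of $Gz'$. ∎

**Proof of Proposition 3.3.** (a) Identify $U_x$ with $\mathbb R^r$ and put
$$\Sigma=\frac1{|G|}\sum_{g\in G}(gx^\circ)(gx^\circ)^\top,\qquad \|y\|_x=|\Sigma^{-1/2}y| .$$
The matrix $\Sigma$ is positive definite and satisfies $g\Sigma g^\top=\Sigma$, so this norm is invariant. The vectors $u_g=\Sigma^{-1/2}gx^\circ$ have equal lengths, mean zero and second moment $I$. Taking the trace gives $|u_g|=\sqrt r$.

For a unit vector $\ell$, let $X_g=\langle\ell,u_g\rangle$ and $h=\max_gX_g$. Averaging $(h-X_g)(X_g+\sqrt r)\ge0$ over $g$ gives $h\sqrt r\ge1$. So the support function of $\mathrm{conv}\{u_g\}$ is at least $1/\sqrt r$ in every unit direction.

(b) A symmetric matrix commuting with $H$ has constant diagonal entries and constant off-diagonal entries. It is therefore scalar on $V$. Applied to the orthogonal projection onto an invariant subspace of $V$, this gives irreducibility. Applied to the second-moment matrix of $Hv$ for $v\ne0$, it gives $\Sigma=(|v|^2/r)I$ on $V$, where $r=|\Delta|-1$. The ball in (a) is then the Euclidean ball of radius $|v|/r$. ∎

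## Appendix B. Proof of Theorem 4.1

We use the Jordan–Zassenhaus theorem (Curtis and Reiner, 1962, §79): for a finite group $G$, there are finitely many isomorphism classes of $\mathbb ZG$-modules that are free abelian of a given finite rank.

**Proof of (a).** The vectors with $U_z=0$ form one translation class. So fix $r\ge1$, and consider the $z$ with $\dim U_z=r$ and $\mathrm{vol}(z)\le B$.

*Step 1: the pairs $(\Lambda_z,z^\circ)$ have finitely many $G$-isomorphism types.* Choose $b_1,\dots,b_r$ among the vectors $gz-z$ so that $|\det(b_1,\dots,b_r)|$ is maximal. Use this basis to identify $U_z$ with $\mathbb R^r$, and let $N=[\Lambda_z:\mathbb Z^r]$.

The simplex with vertices $z,z+b_1,\dots,z+b_r$ lies in $P(z)$ and has normalized volume $N/r!$. Hence $N\le r!\,B$. We have $\mathbb Z^r\subseteq\Lambda_z\subseteq N^{-1}\mathbb Z^r$, and Cramer's rule gives
$$gz-z\in[-1,1]^r\cap N^{-1}\mathbb Z^r\quad\text{for all }g\in G.$$
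So in these coordinates there are finitely many possibilities for $\Lambda_z$ and for the family $(gz-z)_{g\in G}$.

Suppose that $z$ and $z'$ give the same data. The map $\varphi:U_z\to U_{z'}$ that is the identity in coordinates sends $\Lambda_z$ onto $\Lambda_{z'}$. Since
$$z^\circ=-\frac1{|G|}\sum_g(gz-z),\qquad gz^\circ=z^\circ+(gz-z),$$
it sends $gz^\circ$ to $gz'^\circ$ for every $g$. These vectors span $U_z$, so $\varphi$ is equivariant.

*Step 2: an invariant complement of bounded index.* The quotient $\mathbb Z^d/\Lambda_z$ is torsion-free, so there is a $\mathbb Z$-linear retraction $\pi:\mathbb Z^d\to\Lambda_z$. Its average $\tilde\pi=|G|^{-1}\sum_gg\pi g^{-1}$ is an equivariant projection onto $U_z$, and $|G|\tilde\pi$ maps $\mathbb Z^d$ into $\Lambda_z$. With $\Lambda_z'=\mathbb Z^d\cap\ker\tilde\pi$ we obtain
$$|G|\,\mathbb Z^d\subseteq\Lambda_z\oplus\Lambda_z'\subseteq\mathbb Z^d. \tag{2}$$

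*Step 3: extension to $\mathbb Z^d$.* By Step 1 and the Jordan–Zassenhaus theorem applied to $\Lambda'_z$, the vectors $z$ split into finitely many families of the following kind. Each family has one $G$-lattice $L$ and one vector $v\in L\otimes\mathbb Q$. Each member $z$ has an equivariant isomorphism $\varphi_z:L\to\Lambda_z\oplus\Lambda'_z$ whose rational extension sends $v$ to $z^\circ$.

By (2), the lattice $\varphi_z^{-1}(\mathbb Z^d)$ lies between $L$ and $|G|^{-1}L$, so it takes finitely many values. If it is the same for $z$ and $z'$, then $c=\varphi_{z'}\varphi_z^{-1}$ belongs to $\mathrm{GL}_d(\mathbb Z)$ and commutes with $G$. Moreover $(cz)^\circ=cz^\circ=z'^\circ$. So $z'-cz$ is a fixed integer vector, and $z,z'$ are centralizer equivalent. ∎

**Proof of (b).** Work in the norm $\|\cdot\|_z$ of Proposition 3.3. Let $\mu$ be the length of a shortest nonzero vector of $\Lambda_z$. The orbit of this vector spans a nonzero rational invariant subspace, which must be $U_z$. So $\Lambda_z$ contains $r$ independent vectors of length $\mu$.

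Rounding successively along their Gram–Schmidt directions, from last to first, gives $b\in\Lambda_z$ with
$$\|z^\circ-b\|_z\le\sqrt r\,\mu/2 .$$
If $\mu<2/r$, the lattice point $z-b$ is at distance less than $1/\sqrt r$ from $\bar z$. It then lies in $P(z)$ and is not a vertex, which is impossible. Hence $\mu\ge2/r$.

The open balls of radius $1/r$ around the points of $\Lambda_z$ are therefore disjoint, so each has normalized volume at most one. Since $P(z)$ lies in a ball of radius $\sqrt r$, we get $\mathrm{vol}(z)\le(r\sqrt r)^r$. Finiteness follows from (a). ∎

**Proof of (c).** Each $U_z$ is a rational invariant subspace of $\{x:\bar x=0\}$. It is therefore zero or $\mathbb Q$-irreducible of positive dimension. The first case gives one class, and (b) covers the second. ∎

## Appendix C. Proofs in Section 5

### C.1 Necessity

**Lemma C.1.** *Let $J$ be a union of orbits and $S\subseteq J$. If $x\in\mathbb Z^\Omega$ vanishes on $J$ and is a core point for $G_S$, then $z=\mathbf 1_S+x$ is a core point for $G$.*

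*Proof.* Let $y=\sum_g\lambda_g\,gz$ be a lattice point of $P(z)$. On $J$ it is an integral convex combination of the $0/1$ vectors $\mathbf 1_{gS}$. So $gS$ is the same set for all $g$ with $\lambda_g>0$. After moving $y$ by an element of $G$, this set is $S$. Then $y-\mathbf 1_S$ is a lattice point of $\mathrm{conv}(G_Sx)$, and hence $y\in G_Sz$. ∎

**Lemma C.2.** *A transitive group $H$ of degree $n$ that is not 2-homogeneous has infinitely many core points up to translation.*

*Proof.* Herr et al. (2015, Section 5) prove this when $H$ is imprimitive, and when $H$ has a nonzero invariant subspace containing no nonzero integer vector. Assume that neither holds.

An orbit of $H$ on two-element subsets is a $k$-regular graph that is neither empty nor complete. Let $A$ be its adjacency matrix and $-t<0$ its least eigenvalue. The eigenspace is invariant, so it contains a nonzero integer vector. Thus $t$ is rational, and hence an integer. The complementary graph is connected by primitivity and has eigenvalue $t-1$ on this eigenspace, which is orthogonal to $\mathbf 1$. So $t-1<n-1-k$, that is, $k+t<n$.

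Let $Q$ be a nonzero multiple of the orthogonal projection onto $\ker(A+tI)$ that has integer entries. For $m\in\mathbb N$ put $z_m=(I+mQ)e_1$. By transitivity $Qe_1\ne0$, and this vector has sum zero. So $z_m^\circ$ is unbounded.

Let $y$ be a lattice point of $\mathrm{conv}(Hz_m)$. Then $y=(I+mQ)\lambda$ for a probability vector $\lambda$, and
$$b=(A+tI)y=(A+tI)\lambda$$
is integral with coordinate sum $k+t$. Let $W$ be the support of $\lambda$. If $W$ contained every vertex, every $b_i$ would be at least one, contradicting $k+t<n$. For $i\notin W$, the number $b_i$ is the $\lambda$-mass of the neighbors of $i$, so it is $0$ or $1$. Thus $W$ is a proper *module* in the sense of Gallai (1967): every vertex outside $W$ is adjacent to all of $W$ or to none of it.

It remains to show that proper modules have at most one element, for then $y\in Hz_m$. Otherwise let $X$ be a smallest proper module with $|X|\ge2$. By primitivity some translate $X'\ne X$ meets $X$. The set $X\cap X'$ is a module. So is $X\setminus X'$: each of its vertices is adjacent to a given vertex of $X\cap X'$ exactly when it is adjacent to a fixed vertex of $X'\setminus X$, and the latter adjacency is constant on $X$.

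By minimality both sets are singletons, so $|X|=2$. The two vertices of $X$ have equal open neighborhoods or equal closed neighborhoods. Each of these equalities defines an invariant equivalence relation. Primitivity then makes the graph empty or complete, a contradiction. ∎

**Proof of Theorem 5.2(a).** Suppose that $G_S$ is not 2-homogeneous on $\Delta$, where $S\cap\Delta=\emptyset$. Then $G_S$ has core points $x$ supported on $\Delta$ with $\delta_\Delta(x)$ unbounded. If $G_S$ is transitive on $\Delta$, this is Lemma C.2. Otherwise take the multiples of the indicator of one $G_S$-orbit in $\Delta$. Lemma C.1 with $J=\Omega\setminus\Delta$ turns these vectors into core points of $G$ with $\delta_\Delta$ unbounded. ∎

### C.2 Sufficiency

All points of $P(x)$ have the same group average as $x$, and hence the same coordinate sum on each orbit. Call an integer vector on an orbit $\Delta$ *balanced* if its entries differ by at most one. Balanced vectors exist with any prescribed integer sum, and they satisfy $\delta_\Delta^2\le|\Delta|/4$.

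The next lemma rounds one orbit while keeping $J$ integral and leaving the coordinates in $T$ unchanged.

**Lemma C.3.** *Assume (H). Let $\Delta$ be an orbit with $|\Delta|\ge3$, and let $J\subseteq\Omega\setminus\Delta$ be a union of orbits. Let $T\subseteq\Omega\setminus(J\cup\Delta)$ contain at most one point of each orbit. Suppose that $x\in\mathbb R^\Omega$ is integral on $J$, has integer sum on $\Delta$, and satisfies*
$$\delta_J(x)^2\le E,\qquad\delta_\Delta(x)\ge2^Ed^{3/2}.$$
*Then some $y\in P(x)$ is integral on $J$, is balanced on $\Delta$, agrees with $x$ on $T$, and has $\delta_J(y)\le\delta_J(x)$.*

*Proof.* Let $S=\{p\in J:x_p\text{ is odd}\}$ and $H=G_{S\cup T}$. This group preserves $S$, fixes $T$ pointwise, and is 2-homogeneous on $\Delta$. Let $H_0\le H$ be the stabilizer of the restriction $x|_J$, and let $v=x^\circ|_\Delta$.

Suppose that $H_0\ne H$. We claim that some $g\in H\setminus H_0$ satisfies
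$$\langle v,gv\rangle\ge-|v|^2/2. \tag{3}$$
Transitivity gives $\sum_{g\in H}gv=0$. Let $k=[H:H_0]$.

- If $k\ge3$, the average of $\langle v,gv\rangle$ over $H\setminus H_0$ is at least $-|v|^2/(k-1)$, which gives (3).
- If $k=2$, then $H_0$ is normal. Its fixed vectors in the sum-zero space $V\subset\mathbb R^\Delta$ form an $H$-invariant subspace. This subspace is not $V$, since a group of order two cannot be transitive on $\Delta$. By Proposition 3.3(b) it is zero. So $\sum_{g\in H_0}gv=0$, and the average over $H\setminus H_0$ is zero.

Put $x'=(x+gx)/2\in P(x)$. Since $g$ preserves $S$, the vector $x'$ is integral on $J$. It agrees with $x$ on $T$. By (3) we have $\delta_\Delta(x')\ge\delta_\Delta(x)/2$. The parallelogram law gives
$$\delta_J(x')^2=\delta_J(x)^2-\big|\tfrac12(x-gx)|_J\big|^2\le\delta_J(x)^2-1,$$
because the subtracted term is the squared norm of a nonzero integer vector.

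Replace $x$ by $x'$, recompute $S,H,H_0,v$, and repeat. After at most $E$ steps we have $H_0=H$, and still $|v|\ge d^{3/2}$. By Proposition 3.3(b), $\mathrm{conv}(Hv)$ contains all sum-zero vectors of norm at most $\sqrt d$. So some point of $\mathrm{conv}(Hx)$ is balanced on $\Delta$. This point agrees with the current $x$ on $J\cup T$. ∎

**Proof of Theorem 5.2(b).** Orbits of size one have $\delta_\Delta=0$. Call an orbit *large* if it has at least three points, and suppose that a core point $z$ has $\delta_\Delta(z)>M_d$ on some large orbit.

There are fewer than $d$ large orbits. So for some $j\in\{0,\dots,d-1\}$, no large orbit has $\delta_\Delta(z)\in(M_j,M_{j+1}]$. Let $\Delta_1,\dots,\Delta_s$ be the large orbits with $\delta_{\Delta_i}(z)>M_{j+1}$, so that $s\ge1$. Let $J_0$ be the union of the other large orbits, and put $E=d(M_j^2+1)$. Choose $p_i\in\Delta_i$ with
$$|z^\circ_{p_i}|>M_{j+1}/\sqrt d=2^Ed^{3/2}. \tag{4}$$
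Let $T_0$ contain one point of each orbit of size at most two.

Starting from $x=z$, apply Lemma C.3 for $i=1,\dots,s$, each time to the output of the previous step, with
$$\Delta=\Delta_i,\qquad J=J_0\cup\Delta_1\cup\dots\cup\Delta_{i-1},\qquad T=T_0\cup\{p_{i+1},\dots,p_s\}.$$
The hypotheses hold at each step. The current point lies in $P(z)$, so its orbit sums are integers. It is integral on $J$, with $\delta_J^2\le dM_j^2+d/4\le E$. Its coordinate $p_i$ has not changed, so (4) gives the required lower bound on $\delta_{\Delta_i}$.

The final point $y\in P(z)$ is integral on every large orbit. On each remaining orbit it has one coordinate and the sum in common with $z$, so it equals $z$ there. Thus $y$ is a lattice point. But $\delta_{\Delta_1}(y)\le\sqrt d/2<\delta_{\Delta_1}(z)$, so $y\notin Gz$. This contradicts the assumption that $z$ is a core point. ∎

**Proof of Proposition 5.3.** By (H), $G$ is primitive on $\Delta$. The normal subgroup $N_\Delta$ acts nontrivially on $\Delta$, so it is transitive there. Suppose that $\delta_\Delta(z)>|\Delta|^2/2$, and choose $p\in\Delta$ with $|z_p^\circ|>|\Delta|^{3/2}/2$.

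Put $J=\Omega\setminus\Delta$. Among the points $y\in P(z)$ that are integral on $J$ and have $y_p=z_p$, take one with $\delta_J(y)$ minimal. Let $S\subseteq J$ be the set where $y$ is odd, and let $H=G_S$. Every $g\in H$ that fixes $p$ also fixes $y|_J$, since otherwise $(y+gy)/2$ would contradict minimality. As $H=N_\Delta H_p$, the whole group $H$ fixes $y|_J$.

We have $\delta_\Delta(y)/(|\Delta|-1)>\sqrt{|\Delta|}/2$. By Proposition 3.3(b), $\mathrm{conv}(Hy)$ contains a lattice point that is balanced on $\Delta$. This point lies in $P(z)\setminus Gz$, a contradiction. ∎

**Proof of Corollary 5.4.** If every $N_\Delta$ is 2-homogeneous, then (H) holds, and Proposition 5.3 gives finiteness.

Conversely, assume finiteness. Then (H) holds, so $G$ is primitive on each orbit. A permutation group has a subset with trivial stabilizer if it has odd order (Gluck, 1983). The same holds if it is primitive of degree greater than $32$ and does not contain the alternating group (Seress, 1997). Choose such a subset for the induced group on each orbit other than $\Delta$, and let $S$ be their union. Then $G_S=N_\Delta$, and (H) gives the claim. ∎

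## Appendix D. Proofs in Section 6

**Proof of Theorem 6.2.** Condition (H) is necessary by Theorem 5.2(a), so assume it.

Suppose that $w$ is $\Delta$-rigid, where $\Delta=\{p,q\}$. Let $h$ be a prime larger than the denominators of the finitely many numbers $I_w(u)$. A lattice point of $\mathrm{conv}(K_\Delta(w+he_p))$ has the form
$$u+h(1-\tau)e_p+h\tau e_q,\qquad I_w(u)=\{\tau\}.$$
Integrality forces $\tau\in\{0,1\}$, so $u=gw$ for some $g\in K_\Delta$. The point mass at $g$ represents $u$, so $\tau=1$ exactly when $g$ swaps $\Delta$. The lattice point is therefore $g(w+he_p)$, and $w+he_p$ is a core point for $K_\Delta$.

Let $T$ contain one point of each other orbit of size two, so that $K_\Delta=G_T$. By Lemma C.1, $\mathbf 1_T+w+he_p$ is a core point for $G$. Varying $h$ gives infinitely many translation classes. Theorem 5.2(b) also gives the stated bound on $w$. Rigidity is unchanged by adding a fixed integer vector, so only finitely many $w$ need to be tested.

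Conversely, suppose that there are infinitely many translation classes. By Theorem 5.2(b), there are an orbit $\Delta=\{p,q\}$ and a sequence of core points $z$ along which $|z_p-z_q|\to\infty$. After translating and passing to a subsequence, they have the same restriction $w$ to $\Omega^*$. Each $z$ is also a core point for the subgroup $K_\Delta$.

Fix a lattice point $u\in\mathrm{conv}(K_\Delta w)$, and put $h=z_p-z_q$. The points of $\mathrm{conv}(K_\Delta z)$ that restrict to $u$ have coordinates $(z_p-\tau h,\ z_q+\tau h)$ on $\Delta$, where $\tau$ ranges over $I_w(u)$. They agree with $z$ outside $\Omega^*\cup\Delta$.

If $I_w(u)$ had positive length, then for large $|h|$ these points would include three collinear lattice points, which cannot all be vertices. If $u\notin K_\Delta w$ and $I_w(u)$ contained $0$ or $1$, they would include a lattice point outside $K_\Delta z$. Both are impossible, so $w$ is $\Delta$-rigid. ∎

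**Proof of Proposition 6.3.** Write $\mathbb F_9=\mathbb F_3[i]$ with $i^2=-1$. The element $\omega=1-i$ satisfies $\omega^2=i$ and generates $\mathbb F_9^\times$. The subgroup $K=\mathrm{AGL}_1(9)$ consists of the $72$ maps $x\mapsto ax+b$. We call the remaining maps $x\mapsto ax^3+b$ *odd*. They are the elements that swap the two-point orbit $\Delta$. Three distinct points of $\mathbb F_9$ form an affine line exactly when their sum is zero.

*Condition (H).* The group $K$ is 2-transitive on $\mathbb F_9$, which gives (H) for that orbit. For $\Delta$, we must show that every $S\subseteq\mathbb F_9$ is preserved by an odd map. By complementation, assume $|S|\le4$.

- A subset of a line can be moved by $K$ into $\mathbb F_3$, where $x\mapsto x^3$ fixes it.
- There are $72$ non-collinear triples. None is preserved by a nontrivial translation or by a point reflection, and these are the elements of prime order in $K$. So $K$ is transitive on such triples. The triple $\{0,1+i,1-i\}$ is preserved by $x\mapsto x^3$.
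- There are $72$ sets consisting of a line and one further point. An element of $K$ preserving such a set fixes that point and the direction of the line. It is thus the identity or the reflection in that point, and the reflection moves the line. So $K$ is again transitive. The set $\{0,i,-i,1\}$ is preserved by $x\mapsto x^3$.
- The other $54$ four-element sets are the parallelograms $c+\{\pm u,\pm v\}$, with $u,v$ independent over $\mathbb F_3$. Such a set is preserved by $x\mapsto c+uv(x-c)^3$, because $u^4,v^4\in\{\pm1\}$.

*A rigid vector.* Let $C=\{\pm1,\pm\omega\}$ and $w=\mathbf 1_C+e_1$. An element fixing $w$ fixes the point $1$ and the center $0$ of $C$. It cannot be $x\mapsto x^3$, since $\omega^3\notin C$. So $w$ has trivial stabilizer, and $I_w(u)$ is a single number at each vertex $u$.

Any other lattice point of $\mathrm{conv}(Gw)$ is nonnegative, has sum $5$, and has squared norm less than $7$. It is therefore $\mathbf 1_Y$ for a set $Y$ of size five. Write $\mathbf 1_Y=\sum_g\lambda_g\,gw$, and call $s\in Y$ *removable* if $Y\setminus\{s\}$ is a $G$-image of $C$. Each term with $\lambda_g>0$ is supported in $Y$, so
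$$gw=\mathbf 1_Y-e_s+e_t$$
with $s$ removable and $t\in Y\setminus\{s\}$. Coordinate $t$ of the average equals one, so $t$ is removable as well.

We show that $I_w(\mathbf 1_Y)=\{1/2\}$. This statement is invariant under $G$, so assume $Y\supset C$. If $Y=C\cup\{0\}$, then deleting any point other than $0$ leaves a line. Only one point is removable, so this case does not occur. The maps $x\mapsto-x$ and $x\mapsto\omega x^3$ preserve $C$ and generate a group that is transitive on the four remaining points. We may therefore take $Y=C\cup\{i\}$.

This set contains the line $\{i,\omega,-1\}$, and every removable point must lie on it. The set $Y\setminus\{-1\}$ is the parallelogram $(1+i)+\{\pm1,\pm i\}$, whose ratio $v/u$ is a square. For $C$ the ratio is a non-square, and $G$ preserves this distinction. So only $i$ and $\omega$ can be removable.

The combination thus uses only the two vectors $\mathbf 1_Y\pm(e_\omega-e_i)$, each with weight $1/2$. The odd map $x\mapsto-ix^3-1-i$ preserves $Y$ and exchanges $i$ and $\omega$, so it exchanges these two vectors. Since $w$ has trivial stabilizer, exactly one of the two group elements in the combination is odd. Hence $I_w(\mathbf 1_Y)=\{1/2\}$, and $w$ is $\Delta$-rigid. By Theorem 6.2, $G$ has infinitely many core points up to translation. ∎
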